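# Optimal storage in vector Hopfield networks with and without an energy function

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many patterns a pairwise network of $N$ unit vector spins in dimension $d\ge 2$ can store exactly when its couplings are optimized rather than fixed by Hebb's rule. Counting parameters suggests a capacity of order $Nd$. We prove that this fails as soon as the network has an energy function. For every $N,d\ge2$, the best symmetric couplings store between $N$ and $2N-1$ generic patterns as strict local minima. When $d\gg\log^3N$ the capacity for random patterns is $(1+o(1))N$, so the pseudo-inverse rule is asymptotically optimal.

Without symmetry, the capacity is of order $Nd$ for all $d$ up to an exponential in $N$. We give an explicit rule that reaches this order, with exact retrieval and macroscopic basins of attraction. The load at which the Hebbian network denoises only transiently is therefore available for permanent and exact storage, but only to networks without an energy.

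## I. Introduction

The capacity of an associative memory depends both on its learning rule and on its architecture. For $N$ Ising spins, the rule only changes a constant. The Hebbian network [1] retrieves about $0.138N$ patterns with small errors [2]. The pseudo-inverse rule stores up to about $N$ patterns exactly [3, 4], and unconstrained couplings reach $2N$ [5, 6]. Since the pseudo-inverse rule is symmetric, requiring an energy function costs at most a factor of two. The role of symmetry was examined further in [7].

The link between associative memories and attention [8] has drawn interest to neurons that are high-dimensional vectors. Nicoletti, D'Amico and Negri [9] analyzed the Hebbian network of $d$-dimensional spins and found two opposite scalings of the load $\alpha=P/N$, where $P$ is the number of patterns. According to their replica computation, memory states survive only up to $\alpha\simeq 4/(27d)$. Yet one update of the network improves a noisy cue up to $\alpha\propto d$, after which the pattern is lost again (see also [10]). They asked whether these scalings persist for learned couplings, and they proposed to study non-symmetric interactions. Behind both proposals lies one question: can a pairwise network use the dimension of its neurons to store more patterns?

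Other recent work bears on this question. Galitski [11] increases the Hebbian capacity by replacing the sphere with a different manifold. Sbravati and Todri-Sanial [12] test learning rules, including the pseudo-inverse, in oscillator networks. Karakida, Ota and Taki [13] observe, in a different architecture, degenerate minima that are lifted when the weights cease to be symmetric. To our knowledge, the optimal number of exact attractors of a vector network has not been determined.

**Contributions.** We optimize over all couplings, with and without the constraint of symmetry. The upper bounds apply to every learning rule, and the lower bounds come from explicit rules. All results are proved without replicas.

**Summary of results.**

- *An energy function makes the spin dimension useless for exact storage* (Section III). Symmetric couplings store at least $N$ and at most $2N-1$ patterns, whatever $d\geq2$. For $d\gg\log^3N$ there is a sharp threshold at $\alpha=1$.
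- *Asymmetric couplings store $\Theta(Nd)$ patterns as attractors* (Section IV). Recall is exact and exponentially fast. It succeeds from every cue in a macroscopic ball, and from random cues of small overlap.

Thus the price of symmetry, which is a constant for Ising spins, is a factor of order $d$ for vector spins.

**Outline of the paper.** Section II defines the model and the two capacities. Sections III and IV treat symmetric and asymmetric couplings. Section V discusses the results and what remains open. The random matrix estimates are proved in Appendices A–C.

## II. Model definition

Let $N,d\ge2$. A configuration is a point $S=(S_1,\dots,S_N)$ of $\mathcal M=(\mathbb S^{d-1})^N\subset\mathbb R^{Nd}$. The patterns $\xi^1,\xi^2,\dots$ are independent and uniform on $\mathcal M$.

We write $X$ for the $Nd\times P$ matrix with columns $\xi^1,\dots,\xi^P$, and $X_i$ for its $d\times P$ block at site $i$. The span of the patterns is $V$, and $\Pi$ is the orthogonal projector onto $V$. For $t\in\mathbb R^N$, we let $[t]$ be the block-diagonal matrix with blocks $t_iI_d$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Constants $c,C>0$ may change from line to line and never depend on $N$, $P$ or $d$.

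The couplings form an arbitrary real $Nd\times Nd$ matrix $J$. The dynamics is the versor rule of [9],

$$
T(S)_i=\frac{(JS)_i}{|(JS)_i|}. \tag{1}
$$

If $(JS)_i=0$, any unit vector may be assigned. A configuration is an *attractor* if it is a fixed point with nonzero fields $(JS)_i$ and all orbits starting in some neighborhood converge to it.

When $J$ is symmetric, the network has the energy $H(S)=-\frac12S\cdot JS$. A configuration is stationary for $H$ on $\mathcal M$ if and only if

$$
JS=[\eta]S \tag{2}
$$

for some $\eta\in\mathbb R^N$, whose entries we call *local fields*. At a local minimum the Hessian is nonnegative:

$$
v\cdot([\eta]-J)v\ge0\qquad\text{whenever } v_i\perp S_i\text{ for all } i. \tag{3}
$$

We study two capacities.

- $P_{\rm sym}$ is the largest $P$ such that some symmetric $J$ makes $\xi^1,\dots,\xi^P$ strict local minima of $H$.
- $P_{\rm all}$ is the largest $P$ such that some $J$, symmetric or not, makes them attractors.

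Upper bounds on $P_{\rm sym}$ also limit the attractors of symmetric networks, because every such attractor $\xi$ is a strict local minimum. To see this, put $\Phi(S)=\sum_i|(JS)_i|$. Symmetry gives $\Phi(T(S))\ge S\cdot JT(S)=\Phi(S)$. For $S$ near $\xi$ we therefore have $S\cdot JS\le\Phi(S)\le\Phi(\xi)=\xi\cdot J\xi$. Equality forces $T(S)=S$, and so $S=\xi$.

Unlike [9], we allow self-couplings $J_{ii}\neq0$. This only strengthens the upper bounds. Both of our constructions can be carried out with $J_{ii}=0$ once $N$ and $d$ exceed an absolute constant.

## III. The network with symmetric couplings

### A. Local fields and reciprocity

Suppose that $J$ is symmetric and that each pattern $\xi^\mu$ is stationary, with local fields $\eta^\mu\in\mathbb R^N$. The identity $\xi^\nu\cdot J\xi^\mu=\xi^\mu\cdot J\xi^\nu$ gives the *reciprocity relations*

$$
\sum_{i=1}^N(\eta_i^\mu-\eta_i^\nu)\;\xi_i^\mu\cdot\xi_i^\nu=0\qquad(\mu<\nu). \tag{4}
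$$

These are $\binom P2$ equations in $NP$ unknowns, and neither number involves $d$. They always admit the solutions in which $\eta^\mu$ does not depend on $\mu$. Such solutions are useless above $P=N$.

**Lemma 1.** *Almost surely the following hold.*

*(i) If $P\le N$, no nonzero vector of $V$ is tangent to $\mathcal M$ at a pattern.*

*(ii) If $P>N$ and the patterns are stationary with $\eta^1=\dots=\eta^P$, then all points of $V\cap\mathcal M$ are stationary and have the same energy. Near each pattern, $V\cap\mathcal M$ is a manifold of dimension $\min(P,Nd)-N>0$.*

*Proof.* A proper linear subspace meets $\mathcal M$ in a null set, so $\dim V=\min(P,Nd)$ almost surely. Fix $\mu$ and consider the $N\times P$ matrix $(\xi_i^\mu\cdot\xi_i^\nu)_{i,\nu}$. Its column $\mu$ consists of ones. Given $\xi^\mu$, the other columns are independent and have densities. Its rank is thus $\min(N,P)$ almost surely. Its kernel is the set of $x\in\mathbb R^P$ for which $Xx$ is tangent at $\xi^\mu$, which proves (i).

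If $P>N$, the same rank statement says that $v\mapsto(|v_i|^2)_{i\le N}$ is a submersion on $V$ at $\xi^\mu$. This gives the manifold in (ii). Finally, if the local fields all equal $\eta$, then $J=[\eta]$ on $V$. Every $S\in V\cap\mathcal M$ then satisfies (2) and has energy $-\frac12\sum_i\eta_i$. ∎

### B. The capacity for all sizes and dimensions

**Theorem 1.** *For all $N,d\ge2$, almost surely*

$$
N\le P_{\rm sym}\le 2N-1 .
$$

*More precisely, if $P\le N$, every pattern is an attractor of the pseudo-inverse rule $J=\Pi$. If $P\ge2N$, every symmetric $J$ that makes the patterns stationary makes all of $V\cap\mathcal M$ stationary, at a single energy.*

The exceptional pattern sets have measure zero. The theorem therefore also holds for correlated patterns, provided their joint law has a density.

*Proof.* For $J=\Pi$, each pattern is a fixed point with unit local fields. The differential of $T$ at a pattern is the compression of $\Pi$ to the tangent space. By Lemma 1(i), its norm is smaller than one when $P\le N$.

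For $P\ge2N$ we show that (4) forces $\eta^1=\dots=\eta^P$, and then apply Lemma 1(ii). Any two patterns belong to a subset of size $2N$, so we may take $P=2N$. After subtracting $\eta^1$ from every $\eta^\mu$, the system (4) is square, of size $N(2N-1)$. Its determinant $\Delta$ is real analytic on the connected manifold $\mathcal M^P$. It suffices to show that $\Delta$ is not identically zero.

We use an expansion over spanning trees that is familiar in combinatorial rigidity [14]. The equations are indexed by the edges $e=\{\mu,\nu\}$ of the complete graph on the patterns. Put $q_i^e=\xi_i^\mu\cdot\xi_i^\nu$. The columns belonging to site $i$ form the reduced incidence matrix of this graph, with row $e$ multiplied by $q_i^e$. A maximal minor of the reduced incidence matrix is $\pm1$ if its edges form a spanning tree, and zero otherwise. Laplace expansion along the $N$ blocks of columns gives

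$$
\Delta=\sum_{(F_1,\dots,F_N)}\pm\prod_{i=1}^N\prod_{e\in F_i}q_i^e, \tag{5}
$$

where the sum runs over ordered partitions of the edges into $N$ spanning trees.

Now restrict to planar spins $\xi_i^\mu=(\cos\varphi_i^\mu,\sin\varphi_i^\mu,0,\dots,0)$. Then $\Delta$ is an entire function of the angles, so it is enough to find complex angles at which it is nonzero. Label the patterns by pairs $(j,\sigma)$ with $1\le j\le N$ and $\sigma=\pm1$. Set $\varphi_i^\mu=\sqrt{-1}\,\tau\,w_i(\mu)$, where $\tau>0$ and

$$
w_i(j,\sigma)=\begin{cases}2\sigma,& j=i,\\ -\sigma,& j>i,\\ \sigma,& j<i.\end{cases}
$$

Then $q_i^e=\cosh(\tau\ell_i^e)$ with $\ell_i^e=|w_i(\mu)-w_i(\nu)|$. At site $i$, the edges with $\ell_i^e\ge3$ are

$$
\{(i,+),(i,-)\},\qquad \{(i,\sigma),(j,\sigma)\}\ \ (j>i),\qquad \{(i,\sigma),(j,-\sigma)\}\ \ (j<i).
$$

All other edges have $\ell_i^e\le2$. The listed edges form a spanning tree $F_i^*$, and each edge of the complete graph lies in exactly one $F_i^*$. The partition $(F_1^*,\dots,F_N^*)$ thus assigns every edge to the unique site where $\ell_i^e$ is largest. Its term dominates all others in (5) as $\tau\to\infty$, so $\Delta\not\equiv0$. ∎

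### C. The sharp threshold in high dimension

For $N<P<2N$, the relations (4) have nonconstant solutions, and stationarity alone no longer decides the question. In high dimension, none of these solutions is compatible with stability.

**Theorem 2.** *Let $N\to\infty$ with $d/\log^3N\to\infty$. Fix $\varepsilon\in(0,1)$ and put $P=\lceil(1+\varepsilon)N\rceil$. With probability tending to one, every symmetric $J$ that makes all $P$ patterns local minima has $\eta^1=\dots=\eta^P$, so none of these minima is strict. Consequently $P_{\rm sym}/N\to1$ in probability.*

The idea is to restrict the Hessians to $V$ and add their traces. The sum nearly cancels. Since the Hessians are nonnegative, they must then be small, and this is impossible unless the local fields coincide. The argument is in the spirit of the stress test for second-order rigidity [15].

In this subsection and in Appendices B and C, constants may depend on $\varepsilon$. We write "w.h.p." for "with probability tending to one".

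#### 1. Notation and two estimates

Put $g_i^{\mu\nu}=\sqrt d\;\xi_i^\mu\cdot\xi_i^\nu$ for $\mu\ne\nu$, and $g_i^{\mu\mu}=0$. Collect these numbers into vectors $g^{\mu\nu}\in\mathbb R^N$ and into $P\times P$ matrices

$$
G_i=\sqrt d\,(X_i^\top X_i-I),\qquad \mathcal G(t)=\sum_it_iG_i\quad(t\in\mathbb R^N).
$$

Let $Q_\mu$ be the orthogonal projector of $\mathbb R^P$ onto

$$
\Big\{x:\ x_\mu=0,\ \sum_\nu x_\nu g^{\mu\nu}=0\Big\}.
$$

For $x$ in this subspace, $Xx$ is tangent at $\xi^\mu$. Almost surely $Q_\mu$ has rank $k=P-1-N$. The ratio $\rho=k/(P-1)$ stays bounded away from zero.

Finally, let $\mathcal G_\mu(t)=Q_\mu\mathcal G(t)Q_\mu$ and define

$$
b_\mu=\sup_{|t|=1}|\operatorname{tr}\mathcal G_\mu(t)|,\qquad
e_{\mu\nu}=\sup_{|t|=|t'|=1}\big|\langle\mathcal G_\mu(t),\mathcal G_\nu(t')\rangle-\gamma_{\mu\nu}\,t\cdot t'\big|,
$$

where $\gamma_{\mu\mu}=\rho^2P^2$ and $\gamma_{\mu\nu}=\rho^4P^2$ for $\mu\neq\nu$.

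**Lemma 2.** *There are $c_1,C_1,\delta_0>0$, depending only on $\varepsilon$, such that the following hold w.h.p.*

*(a) For all $\mu$, all $t\in\mathbb R^N$ and all sets $\mathcal E$ of at most $\delta_0P$ patterns,*

$$
c_1N|t|^2\le\sum_{\nu\notin\mathcal E}(t\cdot g^{\mu\nu})^2\le C_1N|t|^2 .
$$

*(b) For all $t$, $\|\mathcal G(t)\|_F\le CN|t|$. If $\max_i|t_i|\le\sqrt d$, then $\|\mathcal G(t)\|\le C(|t|^2+N)$.*

*(c) Uniformly in $\nu\ne\mu$, $(Q_\mu)_{\nu\nu}=\rho+o(1)$. Moreover $\|\sum_\mu Q_\mu-kI\|_F=o(N^{3/2})$.*

*(d) $\sum_\mu b_\mu^2=o(N^4)$, $\ \sum_\mu e_{\mu\mu}^2=o(N^5)$ and $\ \sum_{\mu,\nu}e_{\mu\nu}=o(N^4)$.*

The second estimate says that a solution of (4) cannot concentrate on a few large entries. We regard $\eta=(\eta^1,\dots,\eta^P)$ as an $N\times P$ matrix.

**Lemma 3.** *W.h.p., for every solution $\eta$ of (4) with $\sum_\mu\eta^\mu=0$ and $\|\eta\|_F=N$, there is $t=(t^1,\dots,t^P)\in\mathbb R^{N\times P}$ such that*

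$$
\sum_\mu t^\mu=0,\qquad \max_{i,\mu}|t_i^\mu|\le\sqrt d,\qquad \max_\mu|t^\mu|^2\le CN,\qquad \langle t,\eta\rangle\ge cN^2 .
$$

Lemmas 2 and 3 are proved in Appendices B and C.

#### 2. Proof of Theorem 2

We work on the events of the two lemmas. Suppose that all patterns are local minima and that their local fields are not all equal. Replacing $J$ by $J-[\frac1P\sum_\mu\eta^\mu]$ changes $H$ by a constant. After this replacement and a positive rescaling, we have $\sum_\mu\eta^\mu=0$ and $\|\eta\|_F=N$.

Put $\sigma_\mu=\sqrt d\sum_i\eta_i^\mu$, so that $\sum_\mu\sigma_\mu=0$. By (2),

$$
B:=\sqrt d\,X^\top JX=\operatorname{diag}(\sigma)+U,\qquad U_{\mu\nu}=\eta^\mu\cdot g^{\mu\nu}.
$$

Thus $\operatorname{tr}B=0$, and Lemma 2(a) gives $\|U\|_F\le CN^{3/2}$. The stability condition (3) implies

$$
A_\mu:=Q_\mu\big(\sigma_\mu I+\mathcal G(\eta^\mu)-B\big)Q_\mu\succeq0\qquad\text{for all }\mu. \tag{6}
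$$

*Step 1: $|\sigma|\le CN^{3/2}$.* Let $\sigma^\pm$ be the positive and negative parts of $\sigma$. Taking the trace in (6) and using $\sum_\nu\sigma_\nu=0$, we get

$$
k\sigma_\mu\ge-\operatorname{tr}\mathcal G_\mu(\eta^\mu)+\langle Q_\mu,U\rangle+\sum_\nu\big((Q_\mu)_{\nu\nu}-\rho\big)\sigma_\nu .
$$

By Lemma 2(b,c), this gives $\sigma_\mu^-\le C\sqrt N|\eta^\mu|+CN+o(N^{-1/2})|\sigma|$. Hence

$$
|\sigma^-|\le CN^{3/2}+o(1)|\sigma|. \tag{7}
$$

Next, $\sum_\mu\sigma_\mu^+=\sum_\mu\sigma^-_\mu\le\sqrt P\,|\sigma^-|$. By Markov's inequality there is an index $\mu$ with both $\sigma_\mu^+\le3|\sigma^-|/\sqrt P$ and $|\eta^\mu|^2\le3N$. For this index, (6) gives

$$
0\preceq Q_\mu\operatorname{diag}(\sigma^+)Q_\mu\preceq Q_\mu\big(\operatorname{diag}(\sigma^-)+\sigma_\mu^+I+\mathcal G(\eta^\mu)-U\big)Q_\mu .
$$

The right side has Frobenius norm at most $4|\sigma^-|+CN^{3/2}$. The squared Frobenius norm of the middle matrix is

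$$
\sum_{a,b}\sigma_a^+\sigma_b^+(Q_\mu)_{ab}^2\ge\frac{\rho^2}{4}\sum_{a\ne\mu}(\sigma_a^+)^2 .
$$

The Frobenius norm is monotone on nonnegative matrices, so $|\sigma^+|\le C|\sigma^-|+CN^{3/2}$. Together with (7), this proves Step 1. In particular $\|B\|_F\le CN^{3/2}$.

*Step 2: the total trace is small.* Since $\sum_\mu\sigma_\mu=\operatorname{tr}B=0$, Lemma 2(c,d) and the Cauchy–Schwarz inequality give

$$
\sum_\mu\operatorname{tr}A_\mu=\sum_\mu\operatorname{tr}\mathcal G_\mu(\eta^\mu)-\Big\langle\sum_\mu Q_\mu-kI,\;B\Big\rangle=o(N^3).
$$

Let $t$ be given by Lemma 3. Lemma 2(b) shows that $\|\mathcal G(t^\mu)\|\le CN$. As each $A_\mu$ is nonnegative,

$$
\sum_\mu\langle A_\mu,\mathcal G(t^\mu)\rangle\le CN\sum_\mu\operatorname{tr}A_\mu=o(N^4). \tag{8}
$$

*Step 3: the same sum is large.* By (6), the left side of (8) equals

$$
\sum_\mu\sigma_\mu\operatorname{tr}\mathcal G_\mu(t^\mu)+\sum_\mu\langle\mathcal G_\mu(\eta^\mu),\mathcal G_\mu(t^\mu)\rangle-\Big\langle B,\sum_\mu\mathcal G_\mu(t^\mu)\Big\rangle .
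$$

The first term is bounded in absolute value by $C\sqrt N\,|\sigma|\,(\sum_\mu b_\mu^2)^{1/2}=o(N^4)$. The second differs from $\rho^2P^2\langle\eta,t\rangle$ by at most $CN^{3/2}(\sum_\mu e_{\mu\mu}^2)^{1/2}=o(N^4)$, so it is at least $cN^4$. For the third, the condition $\sum_\mu t^\mu=0$ gives

$$
\Big\|\sum_\mu\mathcal G_\mu(t^\mu)\Big\|_F^2\le\rho^4P^2\Big|\sum_\mu t^\mu\Big|^2+P^2\sum_\mu|t^\mu|^2+CN\sum_{\mu,\nu}e_{\mu\nu}=o(N^5).
$$

The third term is therefore $o(N^4)$, and we have contradicted (8).

Hence the local fields coincide, and by Lemma 1(ii) no pattern is a strict minimum. A network that stores more than $P$ patterns also stores the first $P$, so $P_{\rm sym}<P$. Theorem 1 supplies the matching lower bound. ∎

### D. Inexact memories

Theorems 1 and 2 require the minima to be the patterns themselves. A deterministic version of the trace argument constrains arbitrary memory states, whatever their relation to the patterns.

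**Proposition 1.** *Let $J$ be symmetric. Let $S^1,\dots,S^P$, with $P>N$, be local minima with nonnegative local fields, and suppose their Gram matrix has condition number $\kappa<\infty$. At the one of highest energy, the $P-N$ lowest Hessian eigenvalues satisfy*

$$
\frac{\lambda_1+\dots+\lambda_{P-N}}{P-N}\le\frac{\kappa\,\|J\|}{\alpha-1},\qquad \alpha=\frac PN .
$$

*Proof.* Let $\mathsf S$ have columns $S^\nu$. Let $a$ and $\kappa a$ be the extreme eigenvalues of $\mathsf S^\top\mathsf S$, and let $S^\mu$ have the highest energy. Then

$$
\operatorname{tr}\mathsf S^\top([\eta^\mu]-J)\mathsf S=2\sum_\nu\big(H(S^\nu)-H(S^\mu)\big)\le0 .
$$

Choose a subspace of $\mathbb R^P$ of dimension $P-N$ that $\mathsf S$ maps into the tangent space at $S^\mu$. By (3) and Ky Fan's minimum principle, it contributes at least $a(\lambda_1+\dots+\lambda_{P-N})$ to the trace. Since $[\eta^\mu]\succeq0$, its orthogonal complement contributes at least $-N\kappa a\|J\|$. ∎

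At large load, any well-conditioned family of memories thus includes a state with extensively many soft modes. The bound does not improve with $d$.

## IV. The network with asymmetric couplings

Without symmetry the relations (4) disappear, and each pattern may have its own local fields. We use these fields as a label that distinguishes a pattern from the crosstalk of the others. The small parameter is

$$
\theta=\Big(\frac{N+P}{Nd}+\frac{\log(eP)}{N}\Big)^{1/2}.
$$

In the thermodynamic limit at fixed $\alpha$ and $d$, it tends to $\sqrt{(1+\alpha)/d}$. All constants in this section are absolute.

### A. The learning rule

Fix sign vectors $s^1,\dots,s^P\in\{\pm1\}^N$, independently of the patterns, such that

$$
\Big|\sum_is_i^\mu\Big|\le3\theta N,\qquad\Big|\sum_is_i^\mu s_i^\nu\Big|\le3\theta N\quad(\mu\ne\nu). \tag{9}
$$

Random signs have this property with positive probability, by Hoeffding's inequality. Let $Z$ have columns $[s^\mu]\xi^\mu$, and put

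$$
W=(X,\,Z),\qquad Y=X+\tfrac12Z,\qquad L=(I_P,\,-2I_P)\,(W^\top W)^{-1}W^\top .
$$

Thus $Y$ has columns $[\eta^\mu]\xi^\mu$ with $\eta_i^\mu=1+s_i^\mu/2$, and

$$
LX=I,\qquad LY=0. \tag{10}
$$

The couplings are

$$
J=YL-D(I-\Pi), \tag{11}
$$

where $D$ is block diagonal with blocks $D_i=(YL)_{ii}(I_d-\Pi_{ii})^{-1}$. The second term only serves to make $J_{ii}=0$. By (10), $J\xi^\mu=[\eta^\mu]\xi^\mu$, so every pattern is a fixed point.

The matrix $Y$ writes each pattern with its label, and the readout $L$ is blind to labeled patterns. Normalizing the spins removes the label of the pattern being retrieved. It leaves the labels of the other patterns in place, so their crosstalk is discarded at the next step.

### B. Retrieval dynamics

**Theorem 3.** *There are absolute constants $\theta_0,r,C>0$ with the following property. If $\theta\le\theta_0$, then with probability at least $1-e^{-N}$ the couplings (11) are well defined and every pattern is an attractor. Moreover,*

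$$
|T^n(S)-\xi^\mu|\le C\,2^{-n}\sqrt N\qquad(n\ge1)
$$

*holds in both of the following cases.*

*(i) The cue is any $S\in\mathcal M$ with $|S-\xi^\mu|\le r\sqrt N$.*

*(ii) The cue is $S_i=m_0\xi_i^\mu+\sqrt{1-m_0^2}\,\pi_i$, where $C\theta\le m_0\le1$ and the $\pi_i$ are independent uniform unit vectors orthogonal to $\xi_i^\mu$. In this case the bound holds with probability at least $1-e^{-N}$ over the cue.*

*Proof. Step 1: norm bounds.* We work on the event of Lemma 4 in Appendix A. For $t\in\mathbb R^N$, the matrix $\mathbb E\,W^\top[t]W$ is the direct sum over $\nu$ of the blocks

$$
\sum_it_i\begin{pmatrix}1&s_i^\nu\\ s_i^\nu&1\end{pmatrix}. \tag{12}
$$

Taking $t=(1,\dots,1)$ and using (9) and (A3), we get $\|W^\top W-NI\|\le C\theta N$. For small $\theta_0$ it follows that

$$
\|(W^\top W)^{-1}\|\le2/N,\qquad\|Y\|\le C\sqrt N,\qquad\|L\|\le C/\sqrt N .
$$

By (A2), $\|W_i\|^2\le C\theta^2N$. Hence $\|(YL)_{ii}\|$ and $\|\Pi_{ii}\|$ are at most $C\theta^2$. So $D$ is well defined and $\|D\|\le C\theta^2$.

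*Step 2: crosstalk is suppressed.* Fix $\mu$, and write $\xi=\xi^\mu$ and $\eta=\eta^\mu$. Let $\mathbb P_\perp$ be the projector onto the tangent space at $\xi$. We claim that

$$
|L[\eta]^{-1}\mathbb P_\perp Yz|\le C\theta|z|\qquad\text{whenever }z_\mu=0. \tag{13}
$$

Given $\xi^\mu$, the matrix $(\eta_i^\nu\,\xi_i^\mu\cdot\xi_i^\nu)_{i,\,\nu\ne\mu}$ has independent centered entries with sub-Gaussian norm at most $C/\sqrt d$. By (F2) in Appendix A, its norm is at most $C\theta\sqrt N$ outside an event of probability $e^{-N-P}$. Equivalently, $|(I-\mathbb P_\perp)Yz|\le C\theta\sqrt N|z|$. We may therefore drop $\mathbb P_\perp$ from (13).

Now $[\eta]^{-1}=\frac43I-\frac23[s^\mu]$ and $LY=0$, so

$$
L[\eta]^{-1}Yz=-\tfrac23L[s^\mu]Yz .
$$

For $t=s^\mu$, the blocks (12) with $\nu\ne\mu$ have norm at most $6\theta N$. By (A3), $|W^\top[s^\mu]Yz|\le C\theta N|z|$, which proves (13). Counting Lemma 4 and all $\mu$, the total failure probability is at most $(1+P)e^{-N-P}\le e^{-N}$.

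*Step 3: contraction.* Formula (1) defines $T$ on all of $\mathbb R^{Nd}$, and it is invariant under positive rescaling. Introduce the norm

$$
\|v\|_\star=|Lv|+\theta|v|/\sqrt N .
$$

Let $v\ne0$ satisfy $x:=\|v\|_\star\le\frac12$. Split $Lv$ into its $\mu$-th coordinate $a$ and the remaining vector $z$, with $z_\mu=0$. Then

$$
J(\xi+v)=(1+a)\big([\eta]\xi+w\big),\qquad w=\frac{Yz-D(I-\Pi)v}{1+a}.
$$

Here $|a|\le x$, $|z|\le x$ and $|D(I-\Pi)v|\le C\theta\sqrt N x$. In particular $|w|\le C\sqrt Nx$. Since $\frac12\le\eta_i\le\frac32$, expanding the normalization at each site gives

$$
v':=T(\xi+v)-\xi=[\eta]^{-1}\mathbb P_\perp w+u,\qquad|u_i|\le C\min(|w_i|,|w_i|^2).
$$

Let $\mathcal I$ be the set of sites with $|w_i|>\sqrt x$. Then $|\mathcal I|\le CNx$. By (A2), the restriction of $w$ to $\mathcal I$ has norm at most $C(\sqrt x+\theta)\sqrt Nx$. Outside $\mathcal I$ we have $|u_i|\le C\sqrt x\,|w_i|$. Hence

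$$
|u|\le C(\sqrt x+\theta)\sqrt N x,\qquad|v'|\le C\sqrt Nx .
$$

Combining these bounds with (13), we obtain

$$
\|v'\|_\star\le C(\theta+\sqrt x)\,x .
$$

Choose $\theta_0$ and $x_0\le\frac12$ with $C(\theta_0+\sqrt{x_0})\le\frac12$. If $\|v\|_\star\le x_0$, this norm is at least halved at every step. The bound $|v'|\le C\sqrt N\|v\|_\star$ then gives the stated convergence.

*Step 4: the cues.* In case (i), $\|S-\xi\|_\star\le Cr\le x_0$ for small $r$.

In case (ii), $S=m_0(\xi+v)$ with $v=m_0^{-1}\sqrt{1-m_0^2}\,\pi$. We have

$$
\mathbb E_\pi|L\pi|^2\le\frac{\|L\|_F^2}{d-1}\le C\theta^2 .
$$

The map $\pi\mapsto|L\pi|$ is $C/\sqrt N$-Lipschitz, and $d\ge\theta^{-2}$. By (F1), $|L\pi|\le C\theta$ with probability at least $1-e^{-N}$. Then $\|v\|_\star\le C\theta/m_0$, which is at most $x_0$ when $m_0/\theta$ is large enough. ∎

### C. The capacity

**Corollary 1.** *There is an absolute constant $c>0$ such that, for $2\le d\le e^{cN}$, with probability at least $1-e^{-N}$,*

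$$
cNd\le P_{\rm all}\le\frac{Nd^2}{d-1},\qquad\text{and hence}\qquad\frac{cd}{2}\le\frac{P_{\rm all}}{P_{\rm sym}}\le2d .
$$

*Proof.* If $d$ is bounded by a constant $d_0$, the lower bound follows from Theorem 1. If $d_0<d\le e^{cN}$, with $d_0$ large and $c$ small, then $P=\lceil cNd\rceil$ gives $\theta\le\theta_0$, and Theorem 3 applies.

For the upper bound, consider the tuples $(J,\xi^1,\dots,\xi^P)$ in which each $\xi^\mu$ is isolated among the fixed points with nonzero fields. They form a semialgebraic set. A semialgebraic set has finitely many isolated points, so the fiber over each $J$ is finite. The set therefore has dimension at most $N^2d^2$, and so does its projection to $\mathcal M^P$ [16, Section 2.8]. This projection is a null set when $PN(d-1)>N^2d^2$. ∎

## V. Discussion

The two Hebbian scalings of [9] can now be compared with the limits of the architecture.

| Couplings | Kind of recall | Largest load $\alpha$ |
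|---|---|---|
| Hebbian, predicted in [9] | approximate, permanent | $\simeq 4/(27d)$ |
| Hebbian, predicted in [9] | one denoising step | $\propto d$ |
| Best symmetric | exact, permanent | in $[1,2)$, and $1+o(1)$ if $d\gg\log^3N$ |
| Best asymmetric | exact, permanent | $\Theta(d)$ |

*a. The cost of an energy function.* The decay $\alpha\propto1/d$ is a defect of Hebb's rule, and learning removes it. No symmetric rule, however, turns it into growth. The obstruction is that a pattern has only $N$ local fields, one per norm constraint, while reciprocity imposes one equation per pair of patterns. For the transformer-like sizes quoted in [9], $N=10^3$ and $d=10^4$, a symmetric matrix has about $5\times10^{13}$ free entries. It still cannot hold $2000$ generic patterns as strict minima.

Two questions about symmetric couplings remain open.

- At fixed $d$, we locate the optimal load only within $[1,2)$. Theorem 2 does not cover this order of limits, and we do not claim that the answer is $1$ there.
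- For approximate storage, our only result is Proposition 1. It leaves open whether a symmetric network can recall many more than $N$ patterns with a small distortion.

*b. From transient to permanent retrieval.* In the Hebbian network, the outcome of the first step is governed by the ratio $m_0/\sqrt{\alpha/d}$ [9]. For $\alpha\ge1$, the same ratio appears in Theorem 3(ii). When it exceeds a constant, the rule (11) carries the cue to the exact pattern and keeps it there. Pairwise interactions between high-dimensional neurons are thus enough to store $\Theta(Nd)$ patterns, provided the couplings need not be symmetric.

Two questions also remain for asymmetric couplings.

- We have not determined the best constant in $P_{\rm all}=\Theta(Nd)$.
- The rule (11) assigns different local fields to different patterns by design. It would be useful to know whether asymmetric couplings trained by gradient descent find the same mechanism.

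## Appendix A: Norm estimates

### 1. Standard facts

**(F1)** [17] Under the uniform measure on any product of spheres $\mathbb S^{d-1}$ with $d\ge2$, the Poincaré inequality $\operatorname{Var}f\le\frac Cd\mathbb E|\nabla f|^2$ holds. Every $1$-Lipschitz function satisfies $\Pr(|f-\mathbb Ef|>x)\le2e^{-cdx^2}$. A single uniform unit vector $\xi$ satisfies $\mathbb Ee^{\sqrt d\,\xi\cdot y}\le e^{|y|^2/2}$.

**(F2)** [18, Theorems 4.4.5 and 4.6.1] Consider an $n\times m$ matrix with independent centered entries, or with independent centered isotropic columns, of bounded sub-Gaussian norm. Its operator norm is at most $C(\sqrt n+\sqrt m+x)$ with probability at least $1-2e^{-x^2}$. In particular $\mathbb E\|X_i\|^4\le C(1+P/d)^2$.

**(F3)** [19, Theorem 1.1] Let an $n\times N$ matrix, with $n\ge N$, have i.i.d. centered sub-Gaussian entries of unit variance. Its least singular value is at most $x(\sqrt n-\sqrt{N-1})$ with probability at most $(Cx)^{n-N+1}+e^{-cn}$. The constants depend only on the sub-Gaussian norm.

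**(F4)** [20, Chapter 9] A polynomial $f$ of degree two in independent uniform signs satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$.

### 2. A uniform bound for weighted sums

Fix arbitrary sign vectors $s^\mu$, and let $W=(X,Z)$ be as in Section IV A. Write $W_i$ for its block at site $i$, and $W_{\mathcal I}$ for its restriction to a set $\mathcal I$ of sites. Since $X$ is a submatrix of $W$, the bounds below also apply to $X$.

**Lemma 4.** *With probability at least $1-e^{-N-P}$, every $t\in\mathbb R^N$ with $\max_i|t_i|\le\sqrt d$ satisfies*

$$
\sqrt d\,\big\|W^\top[t]W-\mathbb E\,W^\top[t]W\big\|\le C(|t|^2+N+P). \tag{A1}
$$

*On this event, every set $\mathcal I$ of sites satisfies*

$$
\|W_{\mathcal I}\|^2\le C\Big(|\mathcal I|+\frac{N+P}{d}\Big). \tag{A2}
$$

*If moreover $\frac{N+P}{Nd}\le\theta^2\le1$, then*

$$
\big\|W^\top[t]W-\mathbb E\,W^\top[t]W\big\|\le C\theta N\qquad\text{whenever }\max_i|t_i|\le1. \tag{A3}
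$$

*Proof.* Fix a unit vector $x\in\mathbb R^{2P}$. Then $W_ix=\sum_\mu a_\mu\xi_i^\mu$, with deterministic coefficients that depend on $i$ and satisfy $|a|^2\le2$. The function $|W_ix|$ is $\sqrt2$-Lipschitz and has second moment $|a|^2$. By (F1), the variable $y_i=\sqrt d\,\big||W_ix|-|a|\big|$ has bounded sub-Gaussian norm.

Put $\zeta_i=\sqrt d\,(|W_ix|^2-|a|^2)$ and $\psi_i=\min(\zeta_i^2,\sqrt d\,|\zeta_i|)$. From $|\zeta_i|\le3y_i+y_i^2/\sqrt d$ we get $\psi_i\le16y_i^2$. Hence $\mathbb Ee^{c\psi_i}\le2$.

The $\psi_i$ are independent. Take a $\frac14$-net of the unit sphere with at most $9^{2P}$ points. By Chernoff's bound and a union bound, with the required probability $\sum_i\psi_i\le C(N+P)$ at every point of the net. When $|t_i|\le\sqrt d$ we have $|t_i\zeta_i|\le t_i^2+\psi_i$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net, so (A1) follows.

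For (A2), take $t=\sqrt d\,\mathbf 1_{\mathcal I}$. For (A3), apply (A1) to $\theta\sqrt d\,t$. ∎

### 3. The pseudo-inverse rule without self-couplings

Let $P\le N$, and let $N$ and $d$ exceed a large absolute constant. On the event of Lemma 4,

$$
\|\Pi_{ii}\|\le\frac{2\|X_i\|^2}{N}\le\frac1{10}\qquad\text{for all }i.
$$

Consider the linear map that sends a symmetric block-diagonal matrix $D$ to the block-diagonal part of $(I-\Pi)D(I-\Pi)$. Its $i$-th block is $D_i-\Pi_{ii}D_i-D_i\Pi_{ii}+(\Pi D\Pi)_{ii}$. For the operator norm on matrices, the map is within $3/10$ of the identity. There is therefore a matrix $D$ with $\|D\|\le1/7$ whose image has blocks $\Pi_{ii}$.

The symmetric matrix $J=\Pi-(I-\Pi)D(I-\Pi)$ has $J_{ii}=0$. It is the identity on $V$ and has norm at most $1/7$ on $V^\perp$. By Lemma 1(i), every pattern is an attractor.

## Appendix B: Geometry of the tangent directions

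Here we prove Lemma 2. Let $R_\mu$ be the $N\times(P-1)$ matrix with columns $g^{\mu\nu}$, $\nu\ne\mu$. Its entries are i.i.d. and symmetric, with unit variance and bounded sub-Gaussian norm. Apart from its zero row and column $\mu$, the matrix $Q_\mu$ is the projector onto $\ker R_\mu$.

### 1. Singular values and diagonal entries

The upper bound in (a) follows from (F2). For the lower bound, take $\delta_0$ so small that deleting $\delta_0P$ columns of $R_\mu$ leaves at least $(1+\varepsilon/2)N$. By (F3), for a suitable $c_1$ the bound fails for a given $\mu$ and $\mathcal E$ with probability at most $2e^{-cN}$. Here $c_1$ and $c$ depend only on $\varepsilon$. After decreasing $\delta_0$, there are at most $e^{cN/2}$ sets $\mathcal E$, and a union bound proves (a).

The operator norm bound in (b) is (A1).

For the diagonal entries in (c), choose an even Lipschitz function $f:\mathbb R\to[0,1]$ with $f(0)=1$ and $f=0$ on $[\sqrt{c_1},\infty)$. Outside an exponentially unlikely event, the projector onto $\ker R_\mu$ equals

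$$
f\Big(\big(R_\mu^\top R_\mu/N\big)^{1/2}\Big).
$$

This matrix is a $C/\sqrt N$-Lipschitz function of $R_\mu$ in Frobenius norm, as one sees by applying $f$ to the symmetric dilation of $R_\mu/\sqrt N$. Given $\xi^\mu$, the matrix $R_\mu$ is a $\sqrt d$-Lipschitz function of the other patterns. By (F1), each diagonal entry deviates from its mean by more than $N^{-1/4}$ with probability at most $2e^{-c\sqrt N}$. The columns of $R_\mu$ are exchangeable, so that mean is $\rho+o(1)$. This proves the first statement of (c).

### 2. Overlap of two projectors

We show that, w.h.p.,

$$
\operatorname{tr}Q_1Q_2=\rho^2P+o(N). \tag{B1}
$$

Write $\xi_i^2=q_i\xi_i^1+\sqrt{1-q_i^2}\,u_i$, where $u_i$ is a unit vector orthogonal to $\xi_i^1$. Form $R'$ from $R_2$ by replacing $g_i^{2a}$ with $\sqrt d\,u_i\cdot\xi_i^a$ for all $a\ge3$. Then $R'$ has the same law as $R_2$. Let $Q'$ be the corresponding projector.

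W.h.p., $\max_i|q_i|\le C\sqrt{\log N/d}=o(1)$, and so $\|R_2-R'\|=o(\sqrt N)$. Both matrices have least singular value at least $c\sqrt N$. Hence $\|Q_2-Q'\|=o(1)$.

For $a\ge3$, reflect each $\xi_i^a$ in the hyperplane $u_i^\perp$. This preserves the law of the patterns and the matrix $R_1$, and it changes the sign of column $a$ of $R'$. Hence $\operatorname{tr}Q_1Q'$ has the same law as

$$
\sum_{a,b\ge3}\chi_a\chi_b\,(Q_1)_{ab}Q'_{ab},
$$

where the $\chi_a$ are independent signs. The diagonal terms sum to $\rho^2P+o(N)$ by the previous subsection. The remaining terms are centered and have total variance at most $2P$. This proves (B1).

We have $0\le\operatorname{tr}Q_\mu Q_\nu\le P$, and all pairs $\mu\ne\nu$ have the same law. Markov's inequality therefore gives, w.h.p.,

$$
\Big\|\sum_\mu Q_\mu-kI\Big\|_F^2=\sum_{\mu,\nu}\operatorname{tr}Q_\mu Q_\nu-Pk^2=o(N^3).
$$

This completes (c).

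### 3. A Gram matrix bound

Let $F_1,\dots,F_N$ be i.i.d. symmetric $P\times P$ matrices with zero diagonal. Assume that their entries have bounded fourth moments, and that their law is invariant under conjugation by diagonal sign matrices. Let $\mathcal L$ be a deterministic linear contraction for the Frobenius norm. Put $O_{ij}=\langle F_i,\mathcal LF_j\rangle$ for $i\ne j$, and $O_{ii}=0$. We claim that

$$
\mathbb E\|O\|^4\le CN^7,\qquad\text{so that }\|O\|=o(N^2)\text{ w.h.p.} \tag{B2}
$$

By sign invariance, the entries above the diagonal are centered and uncorrelated. The covariance operator $\Sigma$ of $F_i$ thus has bounded norm. Inserting random signs and using (F4) gives $\mathbb E\langle F_i,A\rangle^4\le C\|A\|_F^4$ for every fixed $A$. Hence $\mathbb EO_{ij}^4\le CP^4$.

Now expand

$$
\|O\|^4\le\operatorname{tr}(OO^\top)^2=\sum_{i,j,l,m}O_{ij}O_{lj}O_{lm}O_{im}.
$$

A term with four distinct indices has expectation $\operatorname{tr}(\Sigma\mathcal L\Sigma\mathcal L^*)^2\le CP^2$. There are at most $2N^3$ other nonzero terms, each with expectation at most $CP^4$. This proves (B2).

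Apply (B2) with $F_i=G_i$ and $\mathcal L$ the identity. Part (a) gives $\|G_i\|_F^2\le C_1NP$. The Gram matrix of the $G_i$ thus has norm at most $CN^2$, which completes (b).

### 4. Proof of part (d)

On the event in (b), we have $b_\mu\le CN^{3/2}$ and $e_{\mu\nu}\le CN^2$ for all indices. By exchangeability and Markov's inequality, it suffices to show that w.h.p.

$$
b_1=o(N^{3/2}),\qquad e_{11}=o(N^2),\qquad e_{12}=o(N^2). \tag{B3}
$$

We first remove the dependence between the $G_i$ and the projectors. Let $p_i^a$ be the projection of $\xi_i^a$ onto the plane spanned by $\xi_i^1$ and $\xi_i^2$, and write

$$
\xi_i^a=p_i^a+\sqrt{1-|p_i^a|^2}\;\omega_i^a .
$$

For $a=1,2$, draw $\omega_i^a$ independently and uniformly on the unit sphere orthogonal to that plane. Given all the $p_i^a$, the $\omega_i^a$ are then independent and uniform on these spheres. Let $\widetilde G_i$ have zero diagonal and off-diagonal entries $\sqrt{d-2}\;\omega_i^a\cdot\omega_i^b$. The $\widetilde G_i$ are i.i.d. They are independent of $Q_1$ and $Q_2$, which are functions of the $p_i^a$.

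W.h.p., all entries of all $G_i$ and $\widetilde G_i$ are $O(\sqrt{\log N})$, and $|p_i^a|^2\le C\log N/d$ for $a\ge3$. Outside the first two rows and columns, the entries of $G_i-\widetilde G_i$ are then $O(\log N/\sqrt d)=o(1)$. Hence $\max_i\|G_i-\widetilde G_i\|_F^2=o(N^2)$. These differences satisfy the hypotheses of (B2), because the signs of $\xi_i^a$ and $\omega_i^a$ can be changed together. So w.h.p.

$$
\Big\|\sum_it_i(G_i-\widetilde G_i)\Big\|_F\le o(N)\,|t|\qquad\text{for all }t .
$$

It is therefore enough to prove (B3) with $\widetilde G_i$ in place of $G_i$.

Condition on $Q_1$ and $Q_2$. The bound on $b_1$ follows from $\mathbb E\sum_i\langle Q_1,\widetilde G_i\rangle^2\le2NP$.

For $\nu\in\{1,2\}$, put $A=Q_1Q_\nu$ and $\mathcal LF=AFA^\top$. The bilinear form in $e_{1\nu}$ has the matrix $(\langle\widetilde G_i,\mathcal L\widetilde G_j\rangle)_{ij}$. Its off-diagonal part has norm $o(N^2)$ by (B2). Its diagonal entries $f_i$ have mean

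$$
\sum_{a\ne b}(A_{aa}A_{bb}+A_{ab}A_{ba})=(\operatorname{tr}A)^2+O(P)=\gamma_{1\nu}+o(N^2),
$$

where we used $\operatorname{tr}Q_1=k$ and (B1).

Let $\Omega_i$ be the matrix with columns $\omega_i^a$. Differentiation gives $|\nabla f_i|\le4\sqrt d\,\|\Omega_i\|\,\|\widetilde G_i\|_F$. By (F1) and (F2), $\operatorname{Var}f_i\le C(1+P/d)P^2$. Consequently

$$
\mathbb E\max_i|f_i-\mathbb Ef_i|^2\le CN(1+P/d)P^2=o(N^4).
$$

This proves (B3) and completes the proof of Lemma 2. ∎

## Appendix C: Delocalization of the local fields

Here we prove Lemma 3. As is customary in bounds on least singular values [19], we separate a sparse part from a spread part. The sparse part is controlled by a union bound.

### 1. Sparse fields

**Lemma 5.** *Fix $C_0>0$. W.h.p., every $y\in\mathbb R^{N\times P}$ with at most $C_0N/d$ nonzero entries in each column satisfies*

$$
\sum_{\mu,\nu}(y^\mu\cdot g^{\mu\nu})(y^\nu\cdot g^{\mu\nu})\le\Big|\sum_\mu y^\mu\Big|^2+o(N)\,\|y\|_F^2 .
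$$

*Proof.* Expand the two scalar products as sums over sites $i$ and $j$.

*Terms with $i=j$.* Let $h_i$ be the matrix with zero diagonal and off-diagonal entries $(g_i^{\mu\nu})^2-1$. These terms sum to at most

$$
\Big|\sum_\mu y^\mu\Big|^2+\max_i\|h_i\|\,\|y\|_F^2 .
$$

For distinct $\mu,a,\nu$, the fourth moments of the sphere give

$$
\mathbb E\big[h_i^{\mu a}h_i^{a\nu}\,\big|\,\xi_i^\mu,\xi_i^\nu\big]=\frac2{d+2}\,h_i^{\mu\nu}.
$$

Separating the closed walks with four distinct vertices from the others, we obtain $\mathbb E\operatorname{tr}h_i^4\le C(P^4/d^2+P^3)$. Hence $\mathbb E\|h_i\|=o(N)$.

The gradient of $\|h_i\|$ is bounded by $4\sqrt d\,\|X_i\|\max_{\mu,\nu}|g_i^{\mu\nu}|$. By (F1) and (F2), its variance is at most $C(1+P/d)\log N$. These variances sum over $i$ to $o(N^2)$. So $\max_i\|h_i\|=o(N)$ w.h.p.

*Terms with $i\ne j$.* These sum to $\mathcal X(y,y)$, where $\mathcal X$ is the symmetric bilinear form

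$$
\mathcal X(y,y')=\sum_{\mu\ne\nu}\sum_{i\ne j}y_i^\mu\,{y'_j}^{\nu}\,g_i^{\mu\nu}g_j^{\mu\nu}.
$$

First let $y$ and $y'$ have entries in $\{0,\pm1\}$ and satisfy the sparsity condition. Let their supports $\Gamma,\Gamma'$ have sizes $n,n'$. We claim that w.h.p., for all such pairs,

$$
|\mathcal X(y,y')|\le CN\sqrt{\frac{\log N}{d}}\;\sqrt{nn'} . \tag{C1}
$$

Choose a set $\mathcal I$ of sites and a set $\mathcal A$ of patterns by independent fair coins. Then

$$
\mathcal X(y,y')=16\;\mathbb E_{\mathcal I,\mathcal A}\,\mathcal X\big(y\mathbf 1_{\mathcal I\times\mathcal A},\;y'\mathbf 1_{\mathcal I^c\times\mathcal A^c}\big).
$$

It thus suffices to treat pairs whose supports share no row and no column. By symmetry we may assume $n\ge n'\ge1$.

For such a pair, put $w_\mu=({y'}^{\nu}\cdot g^{\mu\nu})_\nu\in\mathbb R^P$. Then

$$
\mathcal X(y,y')=\sqrt d\sum_{(i,\mu)\in\Gamma}y_i^\mu\;\xi_i^\mu\cdot X_iw_\mu .
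$$

The vectors $X_iw_\mu$ in this sum involve only spins in a row or a column that meets $\Gamma'$. They are therefore independent of the spins indexed by $\Gamma$. By (F1), given all other spins, $\mathcal X(y,y')$ is sub-Gaussian with variance proxy

$$
v=\sum_{(i,\mu)\in\Gamma}|X_iw_\mu|^2 .
$$

On the events of (A2) and Lemma 2(a), the sparsity of each column gives

$$
v\le\frac{CN}{d}\sum_\mu|w_\mu|^2\le\frac{CN^2n'}{d}=:v_0 .
$$

The probability that both $v\le v_0$ and $|\mathcal X(y,y')|>4\sqrt{v_0\,n\log N}$ is at most $2N^{-8n}$. For large $N$, there are at most $(2NP+1)^{2n}\le N^{6n}$ pairs with a given $n$. Summing over $n\ge1$ proves (C1).

For a general sparse $y$, write

$$
y=\int_0^\infty\operatorname{sign}(y)\,\mathbf 1_{|y|>\lambda}\,d\lambda
$$

entrywise, and let $n(\lambda)$ be the size of the support of the integrand. If $y^*_1\ge y^*_2\ge\cdots$ are the absolute values of the entries of $y$, then

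$$
\int_0^\infty\sqrt{n(\lambda)}\,d\lambda\le\sum_{m\le NP}\frac{y^*_m}{\sqrt m}\le C\sqrt{\log N}\,\|y\|_F .
$$

By bilinearity and (C1),

$$
|\mathcal X(y,y)|\le CN\sqrt{\frac{\log^3N}{d}}\;\|y\|_F^2=o(N)\,\|y\|_F^2 .
$$

This proves the lemma. ∎

### 2. Proof of Lemma 3

The relations (4) say that the matrix $U_{\mu\nu}=\eta^\mu\cdot g^{\mu\nu}$ is symmetric. Let $\delta\le\delta_0$ be a small constant, fixed below. Let $\mathcal E$ be the set of patterns with $|\eta^\mu|^2>N^2/(\delta P)$. Then $|\mathcal E|\le\delta P$.

By Lemma 2(a) and the symmetry of $U$,

$$
c_1N^3\le\sum_\mu\sum_{\nu\notin\mathcal E}U_{\mu\nu}^2=\sum_{\nu\notin\mathcal E}\sum_\mu U_{\nu\mu}^2\le C_1N\sum_{\nu\notin\mathcal E}|\eta^\nu|^2 . \tag{C2}
$$

On the columns outside $\mathcal E$, split $\eta=y+z$. The matrix $y$ keeps the entries of absolute value larger than $\sqrt d/2$, and $z$ keeps the others. Set both to zero on $\mathcal E$. Each column of $y$ has at most $4N/(\delta d)$ nonzero entries, so Lemma 5 applies with $C_0=4/\delta$.

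For $\mu,\nu\notin\mathcal E$, put $U^y_{\mu\nu}=y^\mu\cdot g^{\mu\nu}$, and define $U^z$ in the same way. Since $U^y+U^z$ is symmetric,

$$
\|U^y-(U^y)^\top\|_F^2=\|U^z-(U^z)^\top\|_F^2\le4C_1N\|z\|_F^2 .
$$

By Lemma 2(a) and Lemma 5, the left side is at least

$$
2c_1N\|y\|_F^2-2\Big|\sum_\mu y^\mu\Big|^2-o(N^3).
$$

The condition $\sum_\mu\eta^\mu=0$ gives

$$
\Big|\sum_\mu y^\mu\Big|^2=\Big|\sum_{\mu\in\mathcal E}\eta^\mu+\sum_\mu z^\mu\Big|^2\le2\delta PN^2+2P\|z\|_F^2 .
$$

Combining the last three displays with (C2), we find

$$
\frac{c_1}{C_1}N^2\le\|y\|_F^2+\|z\|_F^2\le C\|z\|_F^2+C\delta N^2+o(N^2),
$$

where $C$ does not depend on $\delta$. For $\delta$ small enough, this yields $\|z\|_F^2\ge cN^2$.

Finally, set $t^\mu=z^\mu-\frac1P\sum_\nu z^\nu$. Then $\sum_\mu t^\mu=0$, every entry of $t$ is at most $\sqrt d$ in absolute value, and $|t^\mu|^2\le4N/\delta$. Because $\sum_\mu\eta^\mu=0$,

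$$
\langle t,\eta\rangle=\langle z,\eta\rangle=\|z\|_F^2\ge cN^2 .
$$

This proves Lemma 3. ∎
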